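# A Short Proof of the Circatangent Sensitivity Theorem in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** García and Melguizo Padial computed the circatangent derivative of the $T$-optimal solution map of a convex vector program in Banach spaces, perturbed in a nonzero right-hand side. They assume that the dual solution map is lower semicontinuous and tangentially regular, and that its composition with the positive operator $T$ is continuously Fréchet differentiable at the reference parameter. We give a short, self-contained proof of their theorem. Locally, the graph of the primal map is a differentiable retract of the graph of the dual map, and one chain of inclusions gives both tangential regularity and the formula for the derivative. The proof also shows that continuous differentiability can be relaxed to differentiability.

**Keywords** Convex optimization · Sensitivity analysis · Set-valued map · Circatangent derivative · Retraction

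**Mathematics Subject Classification (2020)** 90C25 · 90C29 · 90C31 · 49J53

## 1 Introduction

This paper concerns the way in which the optimal values of a convex vector program respond to a perturbation of its right-hand side. For a scalar program with a differentiable value function, the rate of change is the Lagrange multiplier with its sign reversed. A vector program usually has many optimal values, so the corresponding question is about the derivative of a set-valued map. This point of view goes back to Tanino [1, 2].

Balbás and Jiménez Guerra [3] studied the $T$-optimal solutions, which minimize the composition of the objective with a fixed positive operator $T$. They introduced a dual program and measured sensitivity along a selection of such solutions. Jiménez Guerra, Melguizo and Muñoz dispensed with the selection by using the contingent derivative, for differential programs in [4] and for convex programs in [5].

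García and Melguizo Padial [6] then obtained the result for the circatangent, or Clarke, derivative. Write $\Upsilon$ for the map of $T$-optimal values, $\Psi$ for the map of associated dual solutions, and $\pi$ for the projection onto $\operatorname{Ker}T$. Let $y_0\in\Upsilon(b_0)$ and $G_0\in\Psi(b_0)$ be associated, with $b_0\ne0$. Their main result, Theorem 4.2 of [6], assumes that $\Psi$ is lower semicontinuous and tangentially regular at $(b_0,G_0)$, and that $T\Psi$ is continuously Fréchet differentiable at $b_0$. It concludes that $\Upsilon$ is lower semicontinuous at $b_0$ and tangentially regular at $(b_0,y_0)$, with

$$C\Upsilon(b_0,y_0)(u)=-G_0u-\pi\, C\Psi(b_0,G_0)(u)(b_0).$$

Related results exist for differential programs [7] and for a duality based on convex processes [8], but we know of no other proof of this theorem.

The proof in [6] passes through the auxiliary map $b\mapsto\Psi(b)(b)$. It gives a product rule for that map under two sequential conditions, called $\mathcal R$ and $\mathcal S$. Condition $\mathcal R$ is taken from [4, 5], and $\mathcal S$ is verified by constructing a convergent sequence of dual solutions. The proof continues with differentiability results from [3, 5] and sum rules from [9], and it takes the formula itself from Theorem 6 of [5].

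Our proof uses none of these intermediate results. We write down a map $p$ from the graph of $\Psi$ to the graph of $\Upsilon$ and a differentiable right inverse $s$ of it. Contingent directions are lifted by $s$, circatangent directions are carried back by $p$, and the sensitivity formula is the derivative of $p$. Apart from elementary calculus in Banach spaces, only the open mapping and Hahn–Banach theorems are needed.

The ingredients have precedents. The right inverse is a closed form of the operators built in equation (13) of [6]; see Remark 4.2. Differentiable inverse selections are used by Clason and Valkonen [10, Sect. 24.2] to transport tangent cones and regularity under linear maps, and our Lemma 3.1 is a variant of that principle. The derivative of the optimal value in Lemma 4.1(b) is known in this setting from [3]. We reprove it by the classical device of summing subgradient inequalities along a segment (compare [11, Sect. 24]). Our contribution is to recognize the retraction and to derive the whole theorem from it.

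Section 2 fixes the setting. Section 3 shows that tangential regularity passes to differentiable retracts. Section 4 proves the sensitivity theorem, Theorem 4.1, and ends with a corollary and two examples.

## 2 Notation and Preliminaries

We keep the setting of [6]. The spaces $X,Y,Z,W$ are Banach spaces, and the last three are ordered by closed convex cones $Y_+,Z_+,W_+$. The orders of $Y$ and $W$ are antisymmetric, $Z_+$ and $W_+$ have interior points, and each nonempty subset of $W$ with a lower bound has an infimum. We write $\mathfrak L(Z,Y)$ for the space of bounded linear operators with the operator norm.

Fix a surjective $T\in\mathfrak L(Y,W)$ with $T(Y_+\setminus\{0\})\subset W_+\setminus\{0\}$, whose kernel has a topological complement $Y_T$. Let $\pi$ be the projection onto $\operatorname{Ker}T$ along $Y_T$, and let $\widehat T:=T|_{Y_T}$. By the open mapping theorem, $\widehat T^{-1}$ is bounded. We shall use freely the identities

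$$\widehat T^{-1}T+\pi=I,\qquad T\widehat T^{-1}=I,\qquad T\pi=0,\qquad \pi\widehat T^{-1}=0 .$$

Let $V\subset Z$ be open and convex with $0\notin V$, let $D\subset X$ be convex, and let $f:D\to Y$ and $g:D\to Z$ be convex. The primal program at $b\in V$ is

$$\operatorname{Min} f(x)\quad\text{s.t. } x\in D,\ g(x)\le b. \tag{1}$$

A feasible point $x_b$ is *$T$-optimal* when $Tf(x_b)\le Tf(x)$ for all feasible $x$. By antisymmetry, $Tf$ takes the same value at all $T$-optimal points of (1).

Let $\Gamma_T$ consist of the positive operators $M\in\mathfrak L(Z,W)$ for which $Tf+Mg$ is order-bounded below on $D$. For $M\in\Gamma_T$, and for $G\in\mathfrak L(Z,Y)$ with $TG\in\Gamma_T$, put

$$\varphi(T,M):=\inf_{x\in D}\bigl(Tf(x)+Mg(x)\bigr),\qquad \psi(T,G):=\widehat T^{-1}\varphi(T,TG).$$

The dual program at $b$ is

$$\operatorname{Max}\ \bigl(\psi(T,G)-Gb\bigr)\quad\text{s.t. } G\in\mathfrak L(Z,Y),\ TG\in\Gamma_T. \tag{2}$$

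A feasible $G_b$ is a *$T$-optimal dual solution* when it maximizes the image under $T$ of the dual objective, that is, when

$$\varphi(T,TG)-TGb\le\varphi(T,TG_b)-TG_bb\quad\text{for all feasible }G. \tag{3}$$

Dual feasibility does not depend on $b$. Both dual feasibility and dual $T$-optimality depend on an operator only through its composition with $T$. The pair $[x,G]$ is *associated at $b$* when $x$ is $T$-optimal for (1), $G$ is $T$-optimal for (2), and

$$f(x)=\psi(T,G)-Gb. \tag{4}$$

The following notions of set-valued analysis are standard [9]. Let $A$ be a subset of a normed space and let $a_0\in A$.

- A vector $e$ lies in the *contingent cone* $T_A(a_0)$ when $a_0+h_ne_n\in A$ for some sequences $h_n\to0^+$ and $e_n\to e$.
- It lies in the *circatangent cone* $C_A(a_0)$ when, for all sequences $h_n\to0^+$ and $a_n\to a_0$ with $a_n\in A$, there are $e_n\to e$ with $a_n+h_ne_n\in A$.

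Thus $C_A(a_0)\subset T_A(a_0)$. Neither cone changes if $A$ is intersected with a neighbourhood of $a_0$.

Let $F$ be a set-valued map and let $y_0\in F(b_0)$. The *circatangent derivative* $CF(b_0,y_0)$ is the set-valued map whose graph is $C_{\operatorname{Graph}F}(b_0,y_0)$. We call $F$ *tangentially regular* at $(b_0,y_0)$ when this cone equals $T_{\operatorname{Graph}F}(b_0,y_0)$. We call $F$ *lower semicontinuous* at $b_0$ when, for each $y\in F(b_0)$ and each sequence $b_n\to b_0$ with $F(b_n)\neq\emptyset$, there are $y_n\in F(b_n)$ converging to $y$.

## 3 Tangential Regularity of Differentiable Retracts

One fact about tangent cones will replace the conditions $\mathcal R$ and $\mathcal S$, the product rule and the sum rules.

**Lemma 3.1** Let $E_1,E_2$ be normed spaces, $a_0\in A\subset E_1$ and $c_0\in B\subset E_2$. Let $p$ be a $C^1$ map from an open set containing $A$ into $E_2$. Let $s$ be a map from an open set containing $B$ into $E_1$, Fréchet differentiable at $c_0$. Suppose that

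$$p(A)\subset B,\qquad s(B)\subset A,\qquad s(c_0)=a_0,\qquad p(s(c))=c\ \text{ for all }c\in B.$$

If $T_A(a_0)=C_A(a_0)$, then $T_B(c_0)=C_B(c_0)=p'(a_0)\,C_A(a_0)$.

*Proof* Since $p$ is $C^1$, the mean value inequality gives

$$\frac{p(a_n+h_ne_n)-p(a_n)}{h_n}\to p'(a_0)e\qquad\text{whenever } a_n\to a_0,\ h_n\to0^+,\ e_n\to e. \tag{5}$$

Let $w\in T_B(c_0)$, say $c_n=c_0+h_nw_n\in B$ with $h_n\to0^+$ and $w_n\to w$. The vectors $e_n:=(s(c_n)-a_0)/h_n$ converge to $e:=s'(c_0)w$, and $a_0+h_ne_n=s(c_n)\in A$. Hence $e\in T_A(a_0)$. With $a_n=a_0$, the quotient in (5) equals $w_n$, so $w=p'(a_0)e$.

Now let $e\in C_A(a_0)$, and take any $h_n\to0^+$ and $c_n\to c_0$ with $c_n\in B$. The points $a_n:=s(c_n)\in A$ converge to $a_0$, so there are $e_n\to e$ with $a_n+h_ne_n\in A$. The quotients $w_n$ in (5) satisfy $c_n+h_nw_n=p(a_n+h_ne_n)\in B$. Hence $p'(a_0)e\in C_B(c_0)$.

Together these give

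$$T_B(c_0)\subset p'(a_0)T_A(a_0)=p'(a_0)C_A(a_0)\subset C_B(c_0)\subset T_B(c_0).\qquad\square$$

## 4 Sensitivity Analysis

**Definition 4.1** The *$T$-optimal solution map* $\Upsilon:V\rightrightarrows Y$ and the *$T$-optimal dual solution map* $\Psi:V\rightrightarrows\mathfrak L(Z,Y)$ are given by

$$\Upsilon(b):=\{f(x): x\text{ is $T$-optimal for (1)}\},\qquad
\Psi(b):=\{G: [x,G]\text{ is associated at $b$ for some }x\}.$$

**Remark 4.1** As in [6], Fréchet differentiability of $T\Psi$ at $b_0$ presupposes that $T\Psi$ is an ordinary map around $b_0$. That is, $T\Psi(b)=\{TG:G\in\Psi(b)\}$ has exactly one element for each $b$ near $b_0$.

We first describe the associated pairs and differentiate the optimal value of $Tf$.

**Lemma 4.1** Let $U\subset V$ be an open ball on which $\Psi$ is lower semicontinuous and $T\Psi(b)=\{L(b)\}$ is a singleton. For $b\in U$ and $G\in\mathfrak L(Z,Y)$, put

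$$v(b):=\varphi(T,L(b))-L(b)b,\qquad P(b,G):=\widehat T^{-1}v(b)-\pi Gb .$$

(a) For $b\in U$, every $y\in\Upsilon(b)$ satisfies $Ty=v(b)$. A pair $[x,G]$ is associated at $b$ if and only if $x$ is $T$-optimal, $TG=L(b)$ and $f(x)=P(b,G)$.

(b) The map $v$ is $C^1$ on $U$, and $v'=-L$.

*Proof* For each $b\in U$, fix a pair $[x_b,G_b]$ associated at $b$. Then $TG_b=L(b)$.

(a) Applying $T$ to (4) gives $Tf(x_b)=v(b)$, which proves the first assertion. If $[x,G]$ is associated at $b$, then $G\in\Psi(b)$, so $TG=L(b)$. Conversely, any $G$ with $TG=L(b)=TG_b$ is a $T$-optimal dual solution, because $G_b$ is one. For such a $G$,

$$\psi(T,G)-Gb=\widehat T^{-1}\bigl(v(b)+TGb\bigr)-Gb=P(b,G),$$

so (4) reads $f(x)=P(b,G)$.

(b) If $b_n\to b$ in $U$, lower semicontinuity gives $H_n\in\Psi(b_n)$ with $H_n\to G_b$. Then $L(b_n)=TH_n\to L(b)$, so $L$ is continuous.

For $b,b'\in U$, inequality (3) with $G=G_{b'}$ says that $v(b')+L(b')(b'-b)\le v(b)$. Combining this with the same inequality for $b$ and $b'$ interchanged, we get

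$$-L(b)(b'-b)\le v(b')-v(b)\le-L(b')(b'-b).$$

Let $b,b+z\in U$. Sum these inequalities over consecutive points $b+\frac knz$ to obtain

$$-\frac1n\sum_{k=0}^{n-1}L\bigl(b+\tfrac knz\bigr)z\ \le\ v(b+z)-v(b)\ \le\ -\frac1n\sum_{k=1}^{n}L\bigl(b+\tfrac knz\bigr)z .$$

Both bounds are Riemann sums of the same continuous function. Since $W_+$ is closed and the order is antisymmetric, letting $n\to\infty$ yields

$$v(b+z)-v(b)=-\int_0^1L(b+tz)z\,dt .$$

By the continuity of $L$, the right-hand side is $-L(b)z+o(\|z\|)$. $\square$

The next result is Theorem 4.2 of [6], with differentiability of $T\Psi$ in place of continuous differentiability.

**Theorem 4.1** Let $[x_0,G_0]$ be associated at $b_0\in V$, and put $y_0:=f(x_0)$. Suppose that $\Psi$ is lower semicontinuous on $V$ and tangentially regular at $(b_0,G_0)$, and that $T\Psi$ is Fréchet differentiable at $b_0$. Then $\Upsilon$ is lower semicontinuous at $b_0$ and tangentially regular at $(b_0,y_0)$. Moreover, for every $u\in Z$,

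$$C\Upsilon(b_0,y_0)(u)=-G_0u-\pi\,C\Psi(b_0,G_0)(u)(b_0), \tag{6}$$

where the right-hand side denotes the set $\{-G_0u-\pi Hb_0: H\in C\Psi(b_0,G_0)(u)\}$.

*Proof* As $b_0\neq0$, there is a continuous linear functional $\ell$ on $Z$ with $\ell(b_0)\ne0$. Choose an open ball $U\subset V$ centred at $b_0$ on which $\ell$ does not vanish and Lemma 4.1 applies. Let $A$ and $B$ be the graphs of $\Psi$ and $\Upsilon$ over $U$. For $(b,y)\in U\times Y$, define $S(b,y)\in\mathfrak L(Z,Y)$ by

$$S(b,y)z:=\widehat T^{-1}L(b)z+\pi G_0z-\frac{\ell(z)}{\ell(b)}\,\pi(y+G_0b). \tag{7}$$

We apply Lemma 3.1 to

$$p(b,G):=\bigl(b,P(b,G)\bigr),\qquad s(b,y):=\bigl(b,S(b,y)\bigr).$$

Lemma 4.1(a) gives $p(A)\subset B$. From (7) we read off $TS(b,y)=L(b)$ and $\pi S(b,y)b=-\pi y$. Hence, for $(b,y)\in B$,

$$P\bigl(b,S(b,y)\bigr)=\widehat T^{-1}Ty+\pi y=y,$$

and so $S(b,y)\in\Psi(b)$ by Lemma 4.1(a). Thus $s(B)\subset A$, and $p\circ s$ is the identity on $B$. Also, $y_0=P(b_0,G_0)$ gives $\pi(y_0+G_0b_0)=0$, whence $S(b_0,y_0)=\widehat T^{-1}TG_0+\pi G_0=G_0$.

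The map $s$ is Fréchet differentiable at $(b_0,y_0)$ because $L$ is so at $b_0$. By Lemma 4.1(b), $p$ is $C^1$ on $U\times\mathfrak L(Z,Y)$. Since $v'(b_0)=-TG_0$, its derivative is

$$p'(b_0,G_0)(u,H)=\bigl(u,\,-\widehat T^{-1}TG_0u-\pi G_0u-\pi Hb_0\bigr)=\bigl(u,\,-G_0u-\pi Hb_0\bigr).$$

Lemma 3.1 now gives both the tangential regularity of $\Upsilon$ at $(b_0,y_0)$ and formula (6).

Finally, let $y\in\Upsilon(b_0)$ and let $b_n\to b_0$ in $U$. By the lower semicontinuity of $\Psi$, there are $G_n\in\Psi(b_n)$ converging to $S(b_0,y)$. The points $P(b_n,G_n)\in\Upsilon(b_n)$ converge to $P(b_0,S(b_0,y))=y$. Hence $\Upsilon$ is lower semicontinuous at $b_0$. $\square$

The proof is complete at this point. The rest of the section relates it to [6] and illustrates the result.

**Remark 4.2** Take $\beta(b)=\ell/\ell(b)$ in equation (13) of [6]. After cancellation, the operators $\bar R_n$ defined there become $S(a_n,f(x_{a_n}))$. In [6] they serve to verify condition $\mathcal S$ along a given sequence. Formula (7) shows that they depend differentiably on the parameter and the primal value, and this is why a single construction proves the whole theorem.

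Corollary 4.1 of [6], on homogeneous programs, follows from the same retraction.

**Corollary 4.1** In addition to the hypotheses of Theorem 4.1, suppose that $D$ is a cone and that, for some $q\ne0$, we have $f(tx)=t^qf(x)$ and $g(tx)=t^qg(x)$ for all $x\in D$ and $t>0$. Then, for every $u\in Z$,

$$C\Upsilon(b_0,y_0)(u)=-G_0u-C\Psi(b_0,G_0)(u)(b_0).$$

*Proof* For $M\in\Gamma_T$, the set $(Tf+Mg)(D)$ is invariant under multiplication by $2$, so its infimum $\varphi(T,M)$ is $0$. By (4), $p$ therefore agrees on $A$ with $(b,G)\mapsto(b,-Gb)$. Apply Lemma 3.1 with this map in place of $p$. $\square$

In our first example, the projection term of (6) is nontrivial.

**Example 4.1** Take $X=Y=\mathbb R^2$ and $Z=W=\mathbb R$ with the usual orders, $Ty=y_1+y_2$, $D=\mathbb R^2_+$, $f(x)=x$, $g(x)=-x_1-x_2$ and $V=(-2,0)$. Identify $\mathfrak L(\mathbb R,\mathbb R^2)$ with $\mathbb R^2$, and let $\Delta$ be the segment joining $(1,0)$ and $(0,1)$. Then $\Upsilon(b)=-b\Delta$ and $\Psi(b)=\Delta$. The map $\Psi$ is constant and has a convex graph, so Theorem 4.1 applies. At $b_0=-1$ and $y_0=G_0=(1,0)$, we have $C\Psi(b_0,G_0)(u)=\{(-t,t):t\ge0\}\subset\operatorname{Ker}T$. Formula (6) gives

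$$C\Upsilon(b_0,y_0)(u)=\{(-u-t,\,t):t\ge0\}.$$

This agrees with a direct computation from $\operatorname{Graph}\Upsilon=\{(b,y)\in V\times\mathbb R^2_+: y_1+y_2=-b\}$.

The second example shows that the differentiability of $T\Psi$ cannot be weakened to continuity.

**Example 4.2** Take $X=Y=Z=W=D=\mathbb R$, $T=I$, $V=(\frac12,\frac32)$, $g(x)=x$ and $f(x)=-x+\frac34|x-1|^{4/3}$. Then $\Upsilon(b)=\{f(b)\}$ and $\Psi(b)=\{1-\sqrt[3]{b-1}\}$. The map $\Psi$ is continuous, and its graph is an arc of the smooth curve $b=1+(1-G)^3$. It is therefore tangentially regular at $(1,1)$, with tangent cone $\{0\}\times\mathbb R$. For $u\ne0$, the right-hand side of (6) is empty, whereas $C\Upsilon(1,-1)(u)=\{-u\}$.

## 5 Conclusions

Suppose that the dual solution map $\Psi$ is lower semicontinuous and that $T\Psi$ is Fréchet differentiable at a nonzero parameter. Near that parameter, the graph of $\Upsilon$ is then a retract of the graph of $\Psi$, by the explicit maps $p$ and $s$. Lower semicontinuity passes from $\Psi$ to $\Upsilon$ through these maps. So does tangential regularity when $\Psi$ has it, and the derivative of $p$ then gives the circatangent derivative of $\Upsilon$. This proves the theorem of García and Melguizo Padial in its original Banach space setting, with no auxiliary sequential conditions and no appeal to the earlier theorem for contingent derivatives.
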